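# A Short Proof of Strong Convergence for the Combination of Variational Inequalities and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Saechou and Kangtunyakarn gave a strong convergence theorem for a Halpern-type scheme in a Hilbert space. The scheme approximates a common solution, assumed to exist, of two inverse strongly monotone variational inequalities and finitely many monotone equilibrium problems. We give a short, self-contained proof of their theorem under its hypotheses, without using its summability conditions. The proof rests on one estimate, which comes from the variance identity centered at the new iterate, and examines only the indices at which the desired recursion fails. It needs no preliminary proof of boundedness or asymptotic regularity, no auxiliary lemma on real sequences and no division into cases.

**MSC:** 47J20; 47J25; 47H09

**Keywords:** variational inequality; equilibrium problem; Halpern iteration; strong convergence

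## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_Kx$ denotes the point of a set $K$ nearest to $x$. For $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse strongly monotone* when

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \forall x,y\in C.$$

Such a mapping is $1/\alpha$-Lipschitz. The *variational inequality* for $A$ and the *equilibrium problem* for $F:C\times C\to\mathbb R$ have the solution sets

$$VI(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge0,\ \forall v\in C\},$$
$$EP(F)=\{x\in C:F(x,v)\ge0,\ \forall v\in C\}.$$

The usual assumptions (A1)–(A4) on $F$ are recalled in Section 2.

Kangtunyakarn [1] treated two variational inequalities at once through the combination $aA+(1-a)B$. Saechou and Kangtunyakarn [2] used this combination in an iteration of Halpern's type [3]. Their main result is the following.

**Theorem 1.1.** [2, Theorem 3.1] *Suppose that $F_1,\dots,F_N$ satisfy* (A1)–(A4)*, that $A,B:C\to H$ are inverse strongly monotone with constants $\alpha,\beta$, and that*

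$$\mathbb F=VI(C,A)\cap VI(C,B)\cap\bigcap_{i=1}^NEP(F_i)\ne\emptyset .$$

*Fix $u,x_1\in C$ and $a\in(0,1)$, and let $x_n,u_n^i\in C$ satisfy*

$$\begin{cases}F_i(u_n^i,v)+\dfrac1{r_n}\langle v-u_n^i,u_n^i-x_n\rangle\ge0,\quad\forall v\in C,\ i=1,\dots,N,\\[2mm] x_{n+1}=\alpha_nu+\beta_nP_C\big(I-\lambda(aA+(1-a)B)\big)x_n+\gamma_n\displaystyle\sum_{i=1}^Na_iu_n^i\end{cases}\tag{1.1}$$

*for $n\ge1$, where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$. Assume that*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$,

(ii) *all $\beta_n,\gamma_n$ lie in a compact subinterval of $(0,1)$,*

(iii) *$a_1,\dots,a_N$ are positive with sum $1$,*

(iv) *all $r_n$ lie between two positive constants,*

(v) $0<\lambda<2\min\{\alpha,\beta\}$,

(vi) $\sum_n\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|\big)<\infty$.

*Then $x_n\to P_{\mathbb F}u$ in norm.*

The proof in [2] has five steps. It shows that $\{x_n\}$ is bounded, that $x_{n+1}-x_n\to0$, that the residuals vanish and that a certain upper limit is nonpositive, and then it applies Xu's lemma [4]. In the second step, the estimate [2, (3.11)] contains $|r_n-r_{n-1}|$. The lemma invoked there needs a condition on this term, such as summability, which (i)–(vi) do not provide.

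There is a known route that avoids summability conditions. For $\alpha_n>0$, one can check the hypotheses of the theorem of Aoyama, Kimura and Kohsaka [5] on strongly relatively nonexpansive sequences. The closest earlier result known to us is Aoyama's theorem [6, Theorem 5.1], which does this for a convex combination of a quasinonexpansive mapping and a strongly quasinonexpansive one. The convergence argument then lies in the cited theorem.

When written out, arguments of this kind first prove boundedness. They then treat two cases, according to whether the distance to the solution eventually decreases, using Xu's lemma in one case and Maingé's lemma [7] in the other; see [8, proof of Theorem 3.1(iii)]. The treatment of nonmonotone distances can also be moved into a stronger lemma on real sequences, as in [9] and, recently, for a scheme in $\mathbb R^n$, in [10, Lemma 3.1].

In this paper we prove Theorem 1.1 without these tools. We apply the variance identity to all $N+2$ points whose average is $x_{n+1}$. The resulting estimate shows that, whenever the desired recursion fails, $x_{n+1}$ lies in a fixed closed ball that misses $\mathbb F$, and all squared residuals are $O(\alpha_n)$. By weak compactness this can happen only finitely often, and the theorem follows.

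Several ingredients have precedents. Squared distances to the anchor replace inner products in work on CAT(0) spaces, such as Saejung's [11]. That only one of the averaged mappings needs to be strongly quasinonexpansive appears in [6]. Comparing the residual with $\alpha_n$ along a subsequence is also a known device, normally used after a boundedness step to verify the hypothesis of Xu's lemma; we do not know its first source. Our contribution is the short argument (3.1)–(3.3), in which one inequality supplies boundedness, the vanishing of all residuals and the final contradiction. The argument also dispenses with (vi) and the upper bound on $r_n$, and it allows $\lambda=2\min\{\alpha,\beta\}$. In view of [5, 6], we regard these relaxations as by-products.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Besides the existence of $P_C$, we use two textbook facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.

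For $x\in H$ and $v\in C$, the function $t\mapsto\|x-P_Cx-t(v-P_Cx)\|^2$ on $[0,1]$ is smallest at $0$. Hence

$$\langle x-P_Cx,v-P_Cx\rangle\le0.\tag{2.1}$$

If $w=\sum_jt_jw_j$ is a finite convex combination and $z\in H$, then

$$\|w-z\|^2=\sum_jt_j\big(\|w_j-z\|^2-\|w_j-w\|^2\big).\tag{2.2}$$

This is the *variance identity*. To check it, expand $\|(w_j-w)+(w-z)\|^2$ and use $\sum_jt_j(w_j-w)=0$.

The next two lemmas describe the two kinds of step in (1.1). Their content is known (compare [1] for the first and [12, 13] for the second), and we prove both from the definitions.

**Lemma 2.1.** *Suppose that $A,B:C\to H$ are $\eta$-inverse strongly monotone and that $z\in VI(C,A)\cap VI(C,B)$. For $a\in(0,1)$ and $0<\lambda\le2\eta$, put $D=aA+(1-a)B$ and $S=P_C(I-\lambda D)$.*

(1) *$\|Sx-z\|\le\|x-z\|$ for every $x\in C$.*

(2) *If $x_n\in C$, $x_n\rightharpoonup\omega$ and $x_n-Sx_n\to0$, then $\omega\in VI(C,A)\cap VI(C,B)$.*

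*Proof.* Let $G$ stand for either $A$ or $B$. By (2.1),

$$\lambda\langle Dx,Sx-z\rangle\le\langle x-Sx,Sx-z\rangle,\qquad\forall x\in C.\tag{2.3}$$

(1) Since $\langle Dz,Sx-z\rangle\ge0$, (2.3) gives

$$\|Sx-z\|^2\le\langle x-z-\lambda(Dx-Dz),\,Sx-z\rangle .$$

The first vector on the right is a convex combination of the two vectors $x-z-\lambda(Gx-Gz)$, and

$$\|x-z-\lambda(Gx-Gz)\|^2\le\|x-z\|^2-\lambda(2\eta-\lambda)\|Gx-Gz\|^2\le\|x-z\|^2 .$$

The Cauchy–Schwarz inequality now gives (1).

(2) The sequences $\{x_n\}$ and $\{Dx_n\}$ are bounded, so (2.3) yields $\limsup_n\langle Dx_n,x_n-z\rangle\le0$. On the other hand,

$$\langle Gx_n,x_n-z\rangle\ge\eta\|Gx_n-Gz\|^2+\langle Gz,x_n-z\rangle,$$

and both terms on the right are nonnegative. Averaging over $G=A,B$ with the positive weights $a,1-a$ shows that all these terms tend to $0$. Thus $Gx_n\to Gz$ and $\langle Gz,\omega-z\rangle=0$. As $\{Gx_n\}$ converges strongly and $x_n\rightharpoonup\omega\in C$,

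$$\eta\|Gx_n-G\omega\|^2\le\langle Gx_n-G\omega,x_n-\omega\rangle\to0 .$$

Hence $G\omega=Gz$, and $\langle G\omega,v-\omega\rangle=\langle Gz,v-z\rangle\ge0$ for every $v\in C$. ∎

The assumptions on a bifunction $F:C\times C\to\mathbb R$ are the following, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

They ensure that the points $u_n^i$ in (1.1) exist and are unique [12, 13]. This serves only to define the scheme, since our proof applies to any sequences satisfying (1.1).

**Lemma 2.2.** *Suppose that $F$ satisfies* (A1)–(A4)*, that $r_n\ge r>0$, and that $x_n,u_n\in C$ satisfy*

$$F(u_n,v)+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0,\qquad\forall v\in C.$$

(1) *$\|u_n-z\|^2\le\|x_n-z\|^2-\|u_n-x_n\|^2$ for every $z\in EP(F)$.*

(2) *If $x_n\rightharpoonup\omega$ and $u_n-x_n\to0$, then $\omega\in EP(F)$.*

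*Proof.* By (A2),

$$F(v,u_n)\le\frac1{r_n}\langle v-u_n,u_n-x_n\rangle,\qquad\forall v\in C.\tag{2.4}$$

(1) Taking $v=z$ gives

$$0\le2\langle z-u_n,u_n-x_n\rangle=\|x_n-z\|^2-\|u_n-z\|^2-\|u_n-x_n\|^2.$$

(2) We have $u_n\rightharpoonup\omega\in C$, and the right side of (2.4) tends to $0$. By (A4), $F(v,\omega)\le0$ for all $v\in C$. We finish with Minty's classical argument. For $v\in C$ and $t\in(0,1]$, the point $v_t=tv+(1-t)\omega$ satisfies

$$0=F(v_t,v_t)\le tF(v_t,v)+(1-t)F(v_t,\omega)\le tF(v_t,v).$$

Dividing by $t$ and using (A3), we get $F(\omega,v)\ge0$. ∎

## 3. Main Results

The following statement contains Theorem 1.1.

**Theorem 3.1.** *Suppose that $F_1,\dots,F_N$ satisfy* (A1)–(A4)*, that $A,B:C\to H$ are inverse strongly monotone with constants $\alpha,\beta$, and that $\mathbb F=VI(C,A)\cap VI(C,B)\cap\bigcap_{i=1}^NEP(F_i)$ is nonempty. Fix $u,x_1\in C$ and $a\in(0,1)$, and let $x_n,u_n^i\in C$ satisfy* (1.1)*, where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$. Assume that*

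(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$,

(ii) $\inf_n\beta_n>0$ *and* $\inf_n\gamma_n>0$,

(iii) *$a_1,\dots,a_N$ are positive with sum $1$,*

(iv) $\inf_nr_n>0$,

(v) $0<\lambda\le2\eta$, *where* $\eta=\min\{\alpha,\beta\}$.

*Then $\mathbb F$ has a unique point $z_0=P_{\mathbb F}u$ nearest to $u$, and $x_n\to z_0$ in norm.*

*Proof.* Let $S$ be as in Lemma 2.1. By part (1) of that lemma, $S$ fixes every point of $\mathbb F$. Lemmas 2.1(2) and 2.2(2), the latter with $u_n=x_n$, therefore apply to any weakly convergent sequence in $\mathbb F$ and show that its limit lies in $\mathbb F$. So a weak cluster point of a minimizing sequence is a point of $\mathbb F$ nearest to $u$.

Let $z_0$ be any nearest point, and put

$$\rho=\|u-z_0\|,\qquad s_n=\|x_n-z_0\|^2 .$$

We show that $s_n\to0$, which also proves that $z_0$ is unique.

**Step 1. The estimate.** Apply (2.2) to $x_{n+1}=\alpha_nu+\beta_nSx_n+\sum_i\gamma_na_iu_n^i$, and then use Lemmas 2.1(1) and 2.2(1):

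$$\begin{aligned}s_{n+1}&=\alpha_n\big(\rho^2-\|u-x_{n+1}\|^2\big)+\beta_n\big(\|Sx_n-z_0\|^2-\|Sx_n-x_{n+1}\|^2\big)\\&\qquad+\gamma_n\sum_{i=1}^Na_i\big(\|u_n^i-z_0\|^2-\|u_n^i-x_{n+1}\|^2\big)\\&\le(1-\alpha_n)s_n+\alpha_n\big(\rho^2-\|u-x_{n+1}\|^2\big)-R_n,\end{aligned}\tag{3.1}$$

where

$$R_n=\beta_n\|Sx_n-x_{n+1}\|^2+\gamma_n\sum_{i=1}^Na_i\big(\|u_n^i-x_{n+1}\|^2+\|u_n^i-x_n\|^2\big).$$

**Step 2. Convergence.** Fix $\varepsilon>0$. We claim that, for all $n$ from some index $m$ on,

$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon).\tag{3.2}$$

Suppose instead that (3.2) fails for all $n$ in an infinite set $J$. Then (3.1) gives

$$0\le R_n<\alpha_n\big(\rho^2-\varepsilon-\|u-x_{n+1}\|^2\big),\qquad\forall n\in J.\tag{3.3}$$

Hence $\|u-x_{n+1}\|^2<\rho^2-\varepsilon$ for $n\in J$, and $R_n\le\alpha_n\rho^2\to0$ along $J$. After passing to an infinite subset of $J$, we have $x_{n+1}\rightharpoonup\omega$ along $J$, with

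$$\|u-\omega\|^2\le\rho^2-\varepsilon .$$

By (ii) and (iii), each norm occurring in $R_n$ tends to $0$ along $J$. So do all distances between the points $x_n$, $x_{n+1}$, $Sx_n$, $u_n^1,\dots,u_n^N$, by the triangle inequality. In particular $x_n\rightharpoonup\omega$ along $J$, and Lemmas 2.1(2) and 2.2(2) give $\omega\in\mathbb F$. But $\omega$ is closer to $u$ than $z_0$ is. This contradiction proves the claim.

Iterating (3.2), we obtain

$$s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{k=m}^n(1-\alpha_k)\le s_m\exp\Big(-\sum_{k=m}^n\alpha_k\Big)\to0 .$$

Thus $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$. ∎

**Remark 3.2.** Inequality (3.3) does the work of the first three steps of the proof in [2], along the only indices where that work is needed. The sign of its bracket gives boundedness. The factor $\alpha_n$ gives both $x_{n+1}-x_n\to0$ and the vanishing of the residuals. Parameters with different indices are never compared, so no condition on their variation is required.

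The two corollaries in [2] follow with the same relaxed conditions.

**Corollary 3.3.** *Suppose that $A:C\to H$ is $\alpha$-inverse strongly monotone, that $F_1,\dots,F_N$ satisfy* (A1)–(A4)*, and that $\mathbb F=VI(C,A)\cap\bigcap_iEP(F_i)\neq\emptyset$. Take $u,x_1\in C$ and parameters as in Theorem 3.1, with $\eta=\alpha$. Then the sequence $\{x_n\}$ given by* (1.1)*, with $A$ in place of $aA+(1-a)B$, converges strongly to $P_{\mathbb F}u$.*

*Proof.* This is the case $B=A$. ∎

**Corollary 3.4.** *Suppose that $A,B:C\to H$ are inverse strongly monotone with constants $\alpha,\beta$, and that $\mathbb F=VI(C,A)\cap VI(C,B)\ne\emptyset$. For $u,x_1\in C$ and $a,\lambda,\alpha_n,\beta_n,\gamma_n$ as in Theorem 3.1, the sequence*

$$x_{n+1}=\alpha_nu+\beta_nP_C\big(I-\lambda(aA+(1-a)B)\big)x_n+\gamma_nx_n$$

*converges strongly to $P_{\mathbb F}u$.*

*Proof.* The relations (1.1) hold with $N=1$, $F_1=0$, $r_n=1$ and $u_n^1=x_n$. ∎

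## 4. Application

We recover the two applications given in [2]. In this section $F_1,\dots,F_N$ satisfy (A1)–(A4), $u,x_1\in C$, and $a,a_i,r_n,\alpha_n,\beta_n,\gamma_n$ are as in Theorem 3.1.

### 4.1. Fixed point problems of strictly pseudo-contractive mappings

For $\kappa\in[0,1)$, we call $T:C\to C$ *$\kappa$-strictly pseudo-contractive* when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.$$

Its fixed point set is written $F(T)$.

**Theorem 4.1.** *For $j=1,2$, let $T_j:C\to C$ be $\kappa_j$-strictly pseudo-contractive. Assume that $\mathbb F=F(T_1)\cap F(T_2)\cap\bigcap_iEP(F_i)\ne\emptyset$ and $0<\lambda\le1-\max\{\kappa_1,\kappa_2\}$. Then the sequence $\{x_n\}$ given by* (1.1) *with $A=I-T_1$ and $B=I-T_2$ converges strongly to $P_{\mathbb F}u$.*

*Proof.* Expanding the defining inequality shows that $I-T_j$ is $\frac{1-\kappa_j}2$-inverse strongly monotone. Clearly $F(T_j)\subseteq VI(C,I-T_j)$. Conversely, if $x\in VI(C,I-T_j)$, the choice $v=T_jx$ gives $-\|x-T_jx\|^2\ge0$. So the two sets coincide, and Theorem 3.1 applies. ∎

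### 4.2. Constrained convex optimization problems

Write $\Omega_f$ for the set of minimizers of $f$ over $C$.

**Theorem 4.2.** *Let $f,g$ be convex and Fréchet differentiable on $C$, with gradients that are inverse strongly monotone with constants $1/L_f$ and $1/L_g$. Assume that $\mathbb F=\Omega_f\cap\Omega_g\cap\bigcap_iEP(F_i)\ne\emptyset$ and $0<\lambda\le2/\max\{L_f,L_g\}$. Then the sequence $\{x_n\}$ given by* (1.1) *with $A=\nabla f$ and $B=\nabla g$ converges strongly to $P_{\mathbb F}u$.*

*Proof.* Differentiating $t\mapsto f(x+t(v-x))$ at $0$ gives $\Omega_f\subseteq VI(C,\nabla f)$. The inequality $f(v)\ge f(x)+\langle\nabla f(x),v-x\rangle$ gives the reverse inclusion. The same holds for $g$, so Theorem 3.1 applies. ∎

The corresponding result [2, Theorem 4.4] is stated without condition (vi), although it is deduced there from Theorem 1.1. Theorem 4.2 proves it as stated.

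## 5. Example

The following instance can be solved exactly and lies outside the hypotheses of Theorem 1.1.

**Example 5.1.** Take $H=C=\mathbb R^2$, $N=1$, $A(p,q)=B(p,q)=(p,0)$ and $F_1(x,y)=\langle Ax,y-x\rangle$. Then $\eta=1$ and $\mathbb F=\{0\}\times\mathbb R$. Choose

$$\lambda=2,\quad r_n=2+(-1)^n,\quad\alpha_n=\frac1{n+1},\quad\beta_n=\frac{1-\alpha_n}{2+r_n},\quad\gamma_n=(1+r_n)\beta_n .$$

These parameters satisfy the conditions of Theorem 3.1. They violate (v) and (vi) of Theorem 1.1, since $\lambda=2\eta$ and $\{\beta_n\}$ has the two cluster points $1/3$ and $1/5$.

For $x_n=(p_n,q_n)$ we have $Sx_n=(-p_n,q_n)$ and $u_n^1=\big(p_n/(1+r_n),\,q_n\big)$. Hence (1.1) becomes

$$x_{n+1}=\alpha_nu+(1-\alpha_n)(0,q_n).$$

With $u=(1,1)$ and $x_1=(1,0)$, induction gives

$$x_n=\Big(\frac1n,\ 1-\frac1n\Big)\to(0,1)=P_{\mathbb F}u .$$
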